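# On the exact scope of inexact regularization for mixed complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez and Svaiter proved that inexact regularized solutions of a solvable monotone mixed complementarity problem (MCP) stay bounded if their error is of the order of the regularization parameter, and converge to the minimum norm solution if it is of smaller order. We determine the matrices $M$ for which these conclusions hold for all solvable problems with operator $Mx+q$, on all boxes. Convergence holds if and only if $M$ is row sufficient. Among $P_0$-matrices, the same condition characterizes boundedness. Convergence to a minimum norm solution holds if and only if $M$ is a $P_0$-matrix and each principal submatrix has the same kernel as its transpose. The proofs rest on a sharp error bound, which attaches to each $P_0$-matrix of order $n$ an integer between $0$ and $2n-1$ that governs the effect of inexactness. For continuously differentiable operators with $P_0$ Jacobians, we characterize when an error estimate of the monotone type holds on all boxes.

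**Keywords.** Complementarity, Tikhonov regularization, inexact solutions, row sufficient matrices, error bounds, minimum norm solution.

**AMS:** 90C33, 90C31, 15B48

## 1 Introduction

Let $\Omega=\{x\in\mathbb R^n \mid \ell\le x\le u\}$ be a box, where $-\infty\le\ell_i<u_i\le\infty$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. A point $x\in\Omega$ solves the MCP defined by $F$ on $\Omega$ if

$$F_i(x)(z_i-x_i)\ge0\quad\text{for all } z\in\Omega,\ i=1,\dots,n. \tag{1}$$

Regularization replaces $F$ by $F_\varepsilon(x)=F(x)+\varepsilon x$. We write $x(\varepsilon)$ for the solution of the regularized problem, when there is exactly one. Throughout, $0<\varepsilon\le1$ and $\|\cdot\|$ is the Euclidean norm.

Andreani, Martínez and Svaiter [2] measure inexactness as follows. Call $(x,v,w)$ *admissible* if $x\in\Omega$, $v,w\ge0$, $v_i=0$ when $\ell_i=-\infty$, and $w_i=0$ when $u_i=\infty$. Its *residual* $\delta$ and *gap* $\gamma$ are

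$$\delta=F_\varepsilon(x)-v+w,\qquad \gamma=\sum_i\gamma_i,\qquad \gamma_i=v_i(x_i-\ell_i)+w_i(u_i-x_i), \tag{2}$$

where terms with infinite bounds are omitted. Its error is

$$\theta=\sqrt{\|\delta\|^2+2\varepsilon\gamma}.$$

An *inexact sequence* consists of the first components $x_k$ of admissible triples associated with parameters $\varepsilon_k\to0$. For a solvable monotone problem, Theorem 3 of [2] gives boundedness when $\theta_k=O(\varepsilon_k)$, and convergence to the minimum norm solution when $\theta_k=o(\varepsilon_k)$. The solution set may be unbounded.

We ask for the converse: which operators satisfy this theorem? The answer depends on the error measure. Consider, on $\mathbb R^2_+$,

$$F(x)=Mx,\qquad M=\begin{pmatrix}0&-1\\0&1\end{pmatrix}. \tag{3}$$

Here $x(\varepsilon)=0$. However, the unbounded points $x=(\varepsilon^{-1/2},\varepsilon^{1/2})$, with $v=F_\varepsilon(x)$ and $w=0$, have $\delta=0$ and $\theta\le2\varepsilon$. We will see that no solvable problem with matrix $M^T$ behaves in this way.

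Recall that a $P$-matrix has positive principal minors and a $P_0$-matrix has nonnegative ones. If $M\in P_0$, then $M+\varepsilon I$ is a $P$-matrix. By [8], $M\in P_0$ if and only if

$$\text{for every } z\ne0 \text{ there is } i \text{ with } z_i\ne0 \text{ and } z_i(Mz)_i\ge0. \tag{4}$$

The matrix $M$ is *row sufficient* if

$$y_i(M^Ty)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad y_i(M^Ty)_i=0\ \text{ for all } i.$$

It is *sufficient* if both $M$ and $M^T$ are row sufficient. These notions are due to Cottle, Pang and Venkateswaran [5]. Row sufficient matrices belong to $P_0$, by (4).

Several sufficient conditions for nonmonotone regularization are known. Facchinei and Kanzow [7] treat $P_0$-functions, allow inexact subproblems, and prove boundedness when the solution set is nonempty and bounded. The exact trajectory of affine $P_0$ problems is studied in [4, Section 5.6] and [13, 16]. For unbounded solution sets, the closest result we know is that of Zhao and Li [17]: their continuation trajectory for a $P_*$ complementarity problem is bounded exactly when the problem is solvable. For matrices, $P_*$ means sufficient [15]. Other characterizations of row sufficient and sufficient matrices appear in [1, 14] and, recently, in [6, 10]. We know of none in terms of regularization.

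By a *problem with matrix $M$* we mean the MCP defined by $Mx+q$, with any $q$ and any box. We prove the following statements, each of which concerns all solvable problems with matrix $M$.

* All inexact sequences with $\theta_k=o(\varepsilon_k)$ converge if and only if $M$ is row sufficient. For $M\in P_0$, this is also equivalent to boundedness of all inexact sequences with $\theta_k=O(\varepsilon_k)$.
* All inexact sequences with $\theta_k=o(\varepsilon_k)$ converge to a minimum norm solution if and only if $M\in P_0$ and $\ker M_J=\ker M_J^T$ for every principal submatrix $M_J$.
* A $P_0$-matrix that is not row sufficient falls into one of two cases. In the first, boundedness is recovered by tightening the gap from $O(\varepsilon_k)$ to $O(\varepsilon_k^2)$, and no weaker gap tolerance suffices. In the second, even exact solutions can be unbounded.

Section 2 contains the error bound. In Section 3 we extract from it an integer invariant of $P_0$-matrices and identify row sufficiency. The convergence theorems and a nonlinear extension are proved in Section 4. Section 5 contains final remarks.

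## 2 A sharp error bound for inexact solutions

Let $A$ be a $P$-matrix of order $n$. For $j\in J\subseteq\{1,\dots,n\}$, let $h=h^{J,j}\in\mathbb R^n$ be the vector $A_J^{-1}e_j$, completed with zeros outside $J$. Put $J'=J\setminus\{j\}$ and $\det A_\emptyset=1$. Then

$$h_j=\det A_{J'}/\det A_J>0. \tag{5}$$

Define

$$\lambda(A)=\max_{J,j}\|h^{J,j}\|,\qquad \mu(A)=\min_{J,j}\frac{h^{J,j}_j}{\|h^{J,j}\|^2}.$$

Passing to a principal submatrix cannot increase $\lambda$ or decrease $\mu$. Constants of the type of $\lambda$ are familiar from perturbation theory; see [3]. The constant $\mu$ will control the gap.

**Lemma 1.** *If $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i\ge0$, then $A+D$ is nonsingular and, for every $j$,*

$$\|(A+D)^{-1}e_j\|\le\lambda(A),\qquad \sqrt{d_j}\,\|(A+D)^{-1}e_j\|\le\frac1{2\sqrt{\mu(A)}}.$$

*Proof.* The expansion

$$\det(A+D)=\sum_J\det A_J\prod_{i\notin J}d_i$$

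shows that $\det(A+D)>0$. Let $\omega_J$ be the term indexed by $J$, divided by the whole sum. Thus $\omega_J\ge0$ and $\sum_J\omega_J=1$. Applying the same expansion to $A+e_jy^T$, and using the formula for the determinant of a rank-one update, we get

$$1+y^T(A+D)^{-1}e_j=1+\sum_{J\ni j}\omega_J\,y^Th^{J,j}\quad\text{for all } y.$$

Hence $(A+D)^{-1}e_j=\sum_{J\ni j}\omega_Jh^{J,j}$, and the first inequality follows.

By (5), $\omega_{J'}=\omega_Jd_jh_j^{J,j}$. Therefore

$$\sqrt{d_j}\,\omega_J\|h^{J,j}\|\le\sqrt{\frac{\omega_J\omega_{J'}}{\mu(A)}}\le\frac{\omega_J+\omega_{J'}}{2\sqrt{\mu(A)}}.$$

Summing over $J\ni j$ gives the second inequality. □

In the next theorem, the residual in (2) is taken with $G$ in place of $F_\varepsilon$. The proof estimates the length of an interior homotopy of the kind studied in [9].

**Theorem 1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Suppose that, for all $z\in\Omega$, $G'(z)$ is a $P$-matrix with $\lambda(G'(z))\le\bar\lambda$ and $\mu(G'(z))\ge\bar\mu>0$. Then the MCP defined by $G$ on $\Omega$ has a unique solution $\bar x$, and every admissible triple satisfies*

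$$\|x-\bar x\|\le\bar\lambda\sum_i|\delta_i|+\bar\mu^{-1/2}\sum_i\sqrt{\gamma_i}. \tag{6}$$

*Proof.* A differentiable map with $P$-matrix Jacobians on a box satisfies $\max_i(x_i-y_i)(G_i(x)-G_i(y))>0$ for distinct points $x,y$ of the box [12]. So (1) has at most one solution.

By density and continuity, it suffices to consider triples with $x$ in the interior of $\Omega$ and with positive multipliers for all finite bounds. For interior $z$ and $t>0$, set

$$V_i=t^2v_i\frac{x_i-\ell_i}{z_i-\ell_i},\qquad W_i=t^2w_i\frac{u_i-x_i}{u_i-z_i},\qquad d_i=\frac{V_i}{z_i-\ell_i}+\frac{W_i}{u_i-z_i},$$

where terms belonging to infinite bounds are zero. The equation

$$G(z)-V+W=t\delta \tag{7}$$

holds at $(z,t)=(x,1)$. Its Jacobian with respect to $z$ is $G'(z)+D$, which is nonsingular. So it defines a curve $z(t)$ on a maximal interval $(t_0,1]$ with $t_0\ge0$, and

$$(G'(z)+D)z'=\delta+\frac2t(V-W).$$

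The Cauchy–Schwarz inequality gives

$$|V_i-W_i|\le\sqrt{d_i}\sqrt{V_i(z_i-\ell_i)+W_i(u_i-z_i)}=t\sqrt{d_i\gamma_i}.$$

By Lemma 1, $\|z'(t)\|$ is at most the right-hand side of (6). In particular, $z(t)$ has a limit $\bar x\in\Omega$ as $t\downarrow t_0$, and this limit satisfies (6).

Suppose that $t_0>0$. If $\bar x$ were on the boundary, a component of $V-W$ would be unbounded, contradicting (7). So $\bar x$ is interior, and the implicit function theorem extends the curve, contradicting maximality. Hence $t_0=0$.

If $\bar x_i>\ell_i$, then $V_i\to0$, and (7) gives $G_i(\bar x)\le0$. Similarly, $\bar x_i<u_i$ implies $G_i(\bar x)\ge0$. Thus $\bar x$ is the solution. □

Both constants in (6) are attained for linear maps. The examples will be used repeatedly. Fix $h=h^{J,j}$ and put $r=Ah$, so that $r_j=1$ and $r_i=0$ on $J'$. Let

$$\Omega_h=\{x \mid x_i\ge0 \text{ if } r_i>0,\ \ x_i\le0 \text{ if } r_i<0\}.$$

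This box contains $h$, and the MCP defined by $Ax$ on it has the solution $0$. Write $r^+,r^-$ for the positive and negative parts of $r$. For $t\ge0$, the following triples are admissible:

$$(th,\ tr^+,\ tr^-),\qquad\text{with }\ \delta=0,\quad\gamma=\gamma_j=t^2h_j; \tag{8}$$

$$(th,\ t(r^+-e_j),\ tr^-),\qquad\text{with }\ \delta=te_j,\quad\gamma=0. \tag{9}$$

A pair $(J,j)$ attaining $\mu(A)$ gives equality in (6) for (8). A pair attaining $\lambda(A)$ does so for (9).

When $A=M+\varepsilon I$ with $M\in P_0$, the entries of $r$ are rational functions of $\varepsilon$. Consequently, for fixed $(J,j)$, *the box $\Omega_h$ is the same for all small $\varepsilon$*.

## 3 The tolerance index and row sufficiency

Let $M\in P_0$ and $A=M+\varepsilon I$. Apply (4) to $h=h^{J,j}$. The resulting index $i$ satisfies $h_i(Ah)_i\ge\varepsilon h_i^2>0$, which forces $i=j$. Therefore

$$0<h_j\le1/\varepsilon. \tag{10}$$

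We write $f\asymp g$ if each quantity is bounded by a constant multiple of the other, with constants depending only on $M$.

Let $\nu_J$ be the order of the largest Jordan block of $M_J$ for the eigenvalue zero, with $\nu_J=0$ if there is none. Put $\nu=\max_J\nu_J$. Then $\|A_J^{-1}\|\asymp\varepsilon^{-\nu_J}$ for $J\neq\emptyset$, and $\lambda(A)\asymp\varepsilon^{-\nu}$.

Finally, let $E(\varepsilon,\Delta,\Gamma)$ be the supremum of $\|x-x(\varepsilon)\|$ over all problems with matrix $M$ and all admissible triples with $\|\delta\|\le\Delta$ and $\gamma\le\Gamma$.

**Theorem 2.** *For every $P_0$-matrix $M$ of order $n$ there is an integer $\tau=\tau(M)\in\{0,\dots,2n-1\}$ such that $\mu(M+\varepsilon I)\asymp\varepsilon^\tau$. Moreover, $\nu=\lceil\tau/2\rceil$ and*

$$E(\varepsilon,\Delta,\Gamma)\asymp\frac{\Delta}{\varepsilon^{\lceil\tau/2\rceil}}+\sqrt{\frac{\Gamma}{\varepsilon^\tau}}. \tag{11}$$

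*All the values $0,\dots,2n-1$ occur.*

*Proof.* The entries of $h=h^{J,j}$ are rational in $\varepsilon$. So there are integers $p,s$, depending on $(J,j)$, with $\|h\|\asymp\varepsilon^{-p}$ and $h_j\asymp\varepsilon^{-s}$. Then $\mu(A)\asymp\varepsilon^\tau$ for

$$\tau=\max_{J,j}(2p-s).$$

We have

$$p\le\nu_J,\qquad p-s\le\nu_{J'},\qquad s\le1. \tag{12}$$

The first inequality is immediate. The second follows from $h_{J'}=-h_jA_{J'}^{-1}(M_{ij})_{i\in J'}$, and the third from (10).

Adding the first two gives $\tau\le\min\{2\nu,2n-1\}$. Some pair has $p=\nu$, so the third gives $\tau\ge2\nu-1$. Taking $J=\{j\}$ shows that $\tau\ge0$. Hence $\nu=\lceil\tau/2\rceil$.

By (6), (8) and (9),

$$\max\Big\{\lambda(A)\Delta,\sqrt{\Gamma/\mu(A)}\Big\}\le E\le\sqrt n\Big(\lambda(A)\Delta+\sqrt{\Gamma/\mu(A)}\Big),$$

which proves (11).

The identity has $\tau=0$. The upper triangular nilpotent Jordan block of order $m$ has $\nu=m$, hence $\tau=2m-1$. Now take the block of order $m+1$ and change its last diagonal entry to $1$. Then $\nu\le m$, while the full index set with $j=m+1$ has $p=m$ and $s=0$. So $\tau=2m$. A direct sum with an identity matrix does not change $\tau$, and thus all values occur in order $n$. □

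We call $\tau$ the *tolerance index*. It vanishes exactly for $P$-matrices. It is at most $2$ exactly when $\operatorname{rank}M_J^2=\operatorname{rank}M_J$ for all $J$. The next theorem identifies the level between these two.

The *support* of a subspace is the set of coordinates at which some of its elements are nonzero. Condition (b) below is an algebraic criterion in the spirit of [14], and we claim no novelty for its equivalence with (a). Condition (d) says that the Mathias–Pang constant [11] of $M+\varepsilon I$ is at least a fixed multiple of $\varepsilon$.

**Theorem 3.** *For a real square matrix $M$, the following are equivalent.*

*(a) $M$ is row sufficient.*

*(b) $M\in P_0$ and $\operatorname{supp}\ker M_J^T\subseteq\operatorname{supp}\ker M_J$ for every $J$.*

*(c) $M\in P_0$ and $\tau(M)\le1$.*

*(d) There is $\kappa>0$ such that $\max_iz_i((M+\varepsilon I)z)_i\ge\kappa\varepsilon\|z\|^2$ for all $z$ and all $\varepsilon\in(0,1]$.*

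*Proof.* (a) ⇒ (b). Suppose that $M_J^Ty=0$ and $y_j\ne0$, but $j\notin\operatorname{supp}\ker M_J$. Then $e_j\perp\ker M_J$, so $e_j=M_J^Tz$ for some $z$. Adding a multiple of $y$, we may assume that $z_j<0$. Completed with zeros, $z$ contradicts row sufficiency.

(b) ⇒ (c). Put $n_J=\dim\ker M_J$. If $j\in\operatorname{supp}\ker M_J^T$, then row $j$ of $M_J$ is a combination of the other rows. By (b), column $j$ is a combination of the other columns. Deleting both preserves the rank, so $n_{J'}=n_J-1$.

We show by induction on $|J|$ that

$$\det A_J\asymp\varepsilon^{n_J}. \tag{13}$$

This is clear if $n_J=0$. Otherwise choose $j$ as above. By (5), (10) and the induction hypothesis, $\det A_J\ge\varepsilon\det A_{J'}\asymp\varepsilon^{n_J}$. The opposite estimate holds because the algebraic multiplicity of the eigenvalue zero is at least $n_J$.

By (13), the algebraic and geometric multiplicities of zero agree for every $M_J$. Thus $\nu\le1$.

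Now consider any pair $(J,j)$. If $j\in\operatorname{supp}\ker M_J^T$, then (5) and (13) give $s=1$, and so $2p-s\le1$. Otherwise $e_j=M_Jz$ for some $z$, and $A_J^{-1}e_j=z-\varepsilon A_J^{-1}z$ is bounded. Then $p\le0$, and (12) gives $2p-s\le p-s\le1$.

(c) ⇒ (a). Let $y\ne0$ satisfy $y_i(M^Ty)_i\le0$ for all $i$. Let $J$ be its support, and put $d_i=-(M^Ty)_i/y_i\ge0$ for $i\in J$. Then $(A_J+D)^Ty_J=\varepsilon y_J$. Hence, for $j\in J$,

$$y_j=\varepsilon\langle y_J,(A_J+D)^{-1}e_j\rangle.$$

Lemma 1 yields

$$\sqrt{d_j}\,|y_j|\le\frac{\varepsilon\|y\|}{2\sqrt{\mu(A)}}=O(\sqrt\varepsilon).$$

Letting $\varepsilon\to0$, we get $d_j=0$, as required.

(c) ⇒ (d). Given $z\ne0$ with support $J$, put $d_i=|(Az)_i/z_i|$ for $i\in J$. Component $i$ of $(A_J+D)z_J$ has absolute value $2\sqrt{d_i}\sqrt{[z_i(Az)_i]^+}$. By Lemma 1,

$$\|z\|\le\mu(A)^{-1/2}\sum_i\sqrt{[z_i(Az)_i]^+}.$$

Therefore $\max_iz_i(Az)_i\ge\mu(A)\|z\|^2/n^2$.

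(d) ⇒ (c). By (4), $M+\varepsilon I\in P_0$ for all $\varepsilon\in(0,1]$, so $M\in P_0$. Taking $z=h^{J,j}$ in (d) gives $\mu(A)\ge\kappa\varepsilon$. □

For the matrix in (3), $\ker M$ is spanned by $(1,0)$ and $\ker M^T$ by $(1,1)$. Since $\nu=1$, it follows that $\tau(M)=2$ and $\tau(M^T)=1$. In particular, the class $\tau\le1$ is strictly larger than $P_*$.

## 4 Necessary and sufficient conditions for convergence

We begin with two observations that hold for any continuous $F$. First, an admissible triple satisfies

$$\langle F_\varepsilon(x),z-x\rangle\ge\langle\delta,z-x\rangle-\gamma\quad\text{for all } z\in\Omega.$$

So, if $\delta_k\to0$ and $\gamma_k\to0$, all accumulation points of an inexact sequence solve the original MCP.

Second, if $\hat x$ solves the original MCP, then

$$(\hat x,F(\hat x)^+,F(\hat x)^-)\ \text{ is admissible, with }\ \delta=\varepsilon\hat x,\ \ \gamma=0. \tag{14}$$

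**Theorem 4.** *Let $M\in P_0$.*

*(i) If $\tau\le2$, every solvable problem with matrix $M$ has a solution $x_*$ such that $\|x(\varepsilon)-x_*\|=O(\varepsilon)$.*

*(ii) If $\tau\ge3$, some solvable problem with matrix $M$ has $\|x(\varepsilon)\|\to\infty$ as $\varepsilon\to0$.*

*(iii) Let $\tau\in\{1,2\}$, and fix $\varepsilon_k\to0$ and $\Delta_k,\Gamma_k\ge0$. The tolerances $\|\delta_k\|\le\Delta_k$ and $\gamma_k\le\Gamma_k$ guarantee boundedness of $\{x_k\}$ on all solvable problems with matrix $M$ if and only if*

$$\Delta_k=O(\varepsilon_k)\quad\text{and}\quad\Gamma_k=O(\varepsilon_k^\tau).$$

*They guarantee convergence if and only if the same conditions hold with $o$ in place of $O$.*

*Proof.* (i) By (11) and (14), $\|x(\varepsilon)-\hat x\|=O(\varepsilon^{1-\nu})$. This is bounded, because $\nu\le1$.

The step from boundedness to convergence is standard; compare [13, 16]. Declare each coordinate to be at its lower bound, at its upper bound, or subject to $(F_\varepsilon)_i(x)=0$. Each of these finitely many choices gives one candidate for $x(\varepsilon)$, rational in $\varepsilon$. Whether the candidate is a solution depends on the signs of finitely many rational functions, and these signs are constant for small $\varepsilon$. Thus $x(\varepsilon)$ is rational near zero. Being bounded, it equals $x_*+O(\varepsilon)$, and $x_*$ is a solution by the first observation.

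(ii) Here $\nu\ge2$. Choose $(J,j)$ with $\|h\|\asymp\varepsilon^{-\nu}$. Take the box $\Omega_h$ for small $\varepsilon$, remove the bound on $x_j$, and let $q=Me_j$. Then $-e_j$ is a solution. Moreover,

$$F_\varepsilon(-e_j+\varepsilon h)=\varepsilon(r-e_j).$$

This vector vanishes on $J$ and has the signs required by (1) outside $J$. So $x(\varepsilon)=-e_j+\varepsilon h$ for small $\varepsilon$, and its norm tends to infinity.

(iii) Sufficiency follows from (i) and (11). For necessity, use $q=0$ and the boxes $\Omega_h$. For a pair with $p=\nu=1$, the triples (9) with $t=\Delta_k$ give $\|x_k\|\asymp\Delta_k/\varepsilon_k$ for large $k$. For a pair with $2p-s=\tau$, the triples (8) with $t^2h_j=\Gamma_k$ give $\|x_k\|^2\asymp\Gamma_k/\varepsilon_k^\tau$ for large $k$. So boundedness requires both ratios to be bounded.

Any term of these sequences may be replaced by the exact solution $0$. Hence convergence of all such sequences requires both ratios to tend to zero. □

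We can now answer the question of the introduction. Note that conditions (c) and (d) below do not assume $M\in P_0$.

**Theorem 5.** *For a real square matrix $M$, the following are equivalent.*

*(a) $M$ is row sufficient.*

*(b) $M\in P_0$ and, for every solvable problem with matrix $M$, all inexact sequences with $\theta_k=O(\varepsilon_k)$ are bounded.*

*(c) For every solvable problem with matrix $M$, all inexact sequences with $\theta_k=o(\varepsilon_k)$ converge.*

*(d) Statement (c) holds for problems on bounded boxes.*

*Under these conditions, every inexact sequence of a solvable problem satisfies*

$$\|x_k-x_*\|=O(\varepsilon_k+\theta_k/\varepsilon_k), \tag{15}$$

*where $x_*$ is the solution given by Theorem 4(i).*

*Proof.* If (a) holds, then $\tau\le1$ by Theorem 3. So (11) gives $\|x_k-x(\varepsilon_k)\|=O(\theta_k/\varepsilon_k)$. With Theorem 4(i), this proves (15), and hence (b) and (c). Clearly (c) implies (d). It remains to show that (b) and (d) fail when (a) fails.

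Suppose first that $M\in P_0$, so that $\tau\ge2$. Choose $(J,j)$ with $h_j/\|h\|^2=O(\varepsilon^2)$, and let $q=0$. The triples (8) with $t^2h_j=\varepsilon$ have $\theta=\sqrt2\,\varepsilon$, while $\|x\|^2=\varepsilon\|h\|^2/h_j\to\infty$. So (b) fails.

Next take $t=1/\|h\|$ in (8). These triples remain admissible on $\Omega_h\cap[-1,1]^n$, with the same residual and gap. They have $\|x\|=1$ and $\theta=O(\varepsilon^{3/2})$. Alternating them with the exact solution $0$ shows that (d) fails.

Finally, suppose that $M\notin P_0$. Then (b) fails by definition. By (4), there is $y\ne0$ with $y_i(My)_i<0$ whenever $y_i\ne0$. For these indices, let $[\ell_i,u_i]$ have endpoints $0$ and $y_i$, and put $q_i=-(My)_i/2$. For the other indices, take $[0,1]$ and $q_i=1+|(My)_i|$.

Both $0$ and $y$ are vertices of this box. At each of them, every component of $F$ is nonzero and has the sign required by (1). So both are exact regularized solutions for all small $\varepsilon$. Alternating between them contradicts (d). □

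The limit $x_*$ need not have minimum norm. That property requires the inclusion of supports in Theorem 3(b) to become an equality of kernels.

**Theorem 6.** *For a real square matrix $M$, the following are equivalent.*

*(a) $M\in P_0$ and $\ker M_J=\ker M_J^T$ for every $J$.*

*(b) For every solvable problem with matrix $M$, all inexact sequences with $\theta_k=o(\varepsilon_k)$ converge to a solution of minimum norm.*

*(c) $M\in P_0$ and, for every solvable problem with matrix $M$, $x(\varepsilon)$ converges to a solution of minimum norm.*

*Under these conditions the minimum norm solution is unique.*

*Proof.* (a) ⇒ (b). By Theorem 3, both $M$ and $M^T$ are row sufficient. In view of (15), it suffices to study $x_*$. Let $\hat x\ne x_*$ be another solution and put $z=\hat x-x_*$. By (1),

$$z_iF_i(x_*)\ge0\ge z_iF_i(\hat x)\quad\text{for all } i.$$

Hence $z_i(Mz)_i\le0$. Row sufficiency of $M^T$ now gives

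$$z_i(Mz)_i=0\quad\text{and}\quad z_iF_i(x_*)=0\quad\text{for all } i. \tag{16}$$

We claim that there are numbers $\xi_i\le0$ such that

$$(M^Tz)_i=\xi_i(Mz)_i\quad\text{for all } i. \tag{17}$$

Let $J=\{i \mid (Mz)_i=0\}$ and $N=\ker M_J$. By (16), $z$ is supported in $J$, so $z_J\in N=\ker M_J^T$. This proves (17) for $i\in J$.

Fix $i\notin J$, and put $a=(M_{il})_{l\in J}$ and $c=(M_{li})_{l\in J}$. Let $\Pi$ be the orthogonal projector onto $N$. Since $\langle a,z_J\rangle=(Mz)_i\ne0$, we have $\Pi a\ne0$. If $y\in N$ and $\langle a,y\rangle=0$, then $(y,0)\in\ker M_{J\cup\{i\}}$, and (a) gives $\langle c,y\rangle=0$. Therefore $\Pi c=\xi_i\Pi a$ for some $\xi_i$. Taking the inner product with $z_J$ gives the equality in (17).

To find the sign of $\xi_i$, note that the range of $M_J$ is $N^\perp$. Consequently $\varepsilon(M_J+\varepsilon I)^{-1}\to\Pi$. Since $M+\varepsilon I$ is a $P$-matrix, the Schur complement

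$$M_{ii}+\varepsilon-a^T(M_J+\varepsilon I)^{-1}c$$

is positive. Multiplying by $\varepsilon$ and passing to the limit gives $\xi_i\|\Pi a\|^2\le0$. The claim is proved.

Now let $x=x(\varepsilon)$ with $\varepsilon$ small. If $z_i\ne0$, then $\hat x_i-x_i$ has the sign of $z_i$, so $z_i(F_\varepsilon)_i(x)\ge0$. Summing and using (16), we obtain

$$0\le\langle M^Tz,x-x_*\rangle+\varepsilon\langle z,x\rangle. \tag{18}$$

Consider an index $i$ that contributes a nonzero term to the first inner product. By (17) and (16), $z_i=0$. Also $F_i(x_*)=0$, since otherwise $x_i$ and $(x_*)_i$ would lie at the same bound for small $\varepsilon$. Hence

$$(Mz)_i(x-x_*)_i=F_i(\hat x)(x_i-\hat x_i)\ge0.$$

By (17), the first inner product in (18) is therefore nonpositive. Thus $\langle z,x(\varepsilon)\rangle\ge0$, and in the limit $\langle z,x_*\rangle\ge0$. It follows that

$$\|\hat x\|^2\ge\|x_*\|^2+\|\hat x-x_*\|^2,$$

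which proves minimality and uniqueness.

(b) ⇒ (c). Theorem 5 gives $M\in P_0$, and exact solutions can be given $\theta=0$.

(c) ⇒ (a). By Theorem 4(ii), $\nu\le1$. Fix $J$ and a vector $z=M_Jy$ in the range of $M_J$. Take the bounds $|x_i|\le\|z\|+1$ on $J$, and $0\le x_i\le1$ outside $J$. Put $q_J=-M_Jz$. For $i\notin J$, choose $q_i$ so large that $F_i>0$ on the box.

Since $\nu\le1$, the vector $A_J^{-1}z=y-\varepsilon A_J^{-1}y$ is bounded. So, for small $\varepsilon$,

$$x(\varepsilon)=(z-\varepsilon A_J^{-1}z,\,0)\longrightarrow(z,0).$$

For $b\in\ker M_J$ and small $|t|$, the point $(z+tb,0)$ is also a solution. Minimality forces $\langle z,b\rangle=0$. Hence $\ker M_J$ is orthogonal to the range of $M_J$, that is, $\ker M_J\subseteq\ker M_J^T$. These spaces have the same dimension, so they coincide. □

The class in Theorem 6 contains all positive semidefinite matrices and all $P$-matrices. It also contains $\left(\begin{smallmatrix}0&1\\-2&0\end{smallmatrix}\right)$, which is neither. It excludes the sufficient matrix $\left(\begin{smallmatrix}1&2\\1&2\end{smallmatrix}\right)$.

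For nonlinear operators, the estimate behind Theorem 5 is equivalent to a uniform version of row sufficiency of the Jacobians.

**Theorem 7.** *Let $F$ be continuously differentiable, with $F'(z)\in P_0$ for all $z\in\mathbb R^n$. The following are equivalent.*

*(a) There is $\kappa>0$ such that $\mu(F'(z)+\varepsilon I)\ge\kappa\varepsilon$ for all $z$ and all $\varepsilon\in(0,1]$.*

*(b) There is $C>0$ such that, for every box, every $q$ and every $\varepsilon\in(0,1]$, the regularized MCP for $F+q$ has a unique solution $x(\varepsilon)$, and every admissible triple satisfies $\|x-x(\varepsilon)\|\le C\theta/\varepsilon$.*

*If these conditions hold and $\hat x$ solves the MCP defined by $F$ on a box, then its inexact sequences satisfy*

$$\|x_k-\hat x\|\le C(\|\hat x\|+\theta_k/\varepsilon_k).$$

*In particular, those with $\theta_k=O(\varepsilon_k)$ are bounded and accumulate only at solutions.*

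*Proof.* Assume (a). By (10), $\lambda(F'(z)+\varepsilon I)\le1/(\sqrt\kappa\,\varepsilon)$. Theorem 1 gives existence, uniqueness and

$$\|x-x(\varepsilon)\|\le\sqrt{\frac n\kappa}\,\frac{\|\delta\|+\sqrt{\varepsilon\gamma}}{\varepsilon}\le\sqrt{\frac{3n}{2\kappa}}\,\frac\theta\varepsilon.$$

Conversely, assume (b). Fix $z$ and $\varepsilon$, and let $h=h^{J,j}$ be associated with $A=F'(z)+\varepsilon I$. Take the box $z+\Omega_h$ and $q=-F_\varepsilon(z)$, so that $x(\varepsilon)=z$. As $t\downarrow0$, the triple $(z+th,tr^+,tr^-)$ has residual $o(t)$ and gap $t^2h_j$. Dividing the estimate in (b) by $t$ and passing to the limit, we get $\|h\|^2\le2C^2h_j/\varepsilon$. This is (a) with $\kappa=1/(2C^2)$.

For the last assertions, apply (b) to $x_k$ and to the triple (14), and use the first observation of this section. □

For example, (a) holds with $\kappa=1/n$ if $\partial_iF_i\ge\sum_{l\ne i}|\partial_lF_i|$ everywhere, for all $i$. Indeed, (4) then holds at any coordinate of largest modulus. The argument for (10) shows that this coordinate of $h$ is $j$, so $\|h\|^2\le nh_j^2\le nh_j/\varepsilon$. This covers $F(x)=x-T(x)$ for every continuously differentiable $T$ that is nonexpansive in the maximum norm.

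Row sufficiency of each Jacobian separately is not enough. On $\mathbb R^2$, let

$$F(x)=(x_1x_2^4-x_2^2,\ x_2^5).$$

Every Jacobian is either a $P$-matrix or zero, and $0$ is a solution. Nevertheless, the unbounded points $(\tfrac12\varepsilon^{-1/2},\varepsilon^{1/4})$ have $\theta=2\varepsilon^{5/4}=o(\varepsilon)$.

## 5 Final remarks

In the monotone theory, stability of exact solutions, stability of inexact solutions and selection of the minimum norm solution come together. For affine $P_0$ problems on boxes they define three strictly decreasing classes: the matrices with $\tau\le2$, the row sufficient matrices, and the matrices of Theorem 6.

The box structure is essential for going beyond monotonicity. The reduction in [2] turns an affine variational inequality with constraints $Bx=b$ into an MCP with matrix

$$\begin{pmatrix}M&B^T\\-B&0\end{pmatrix}.$$

If $y$ is a unit vector and the rows of $B$ form an orthonormal basis of $y^\perp$, the determinant of this matrix is $y^TMy$. So it is row sufficient for every $B$ only when $M$ is positive semidefinite.

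Our necessity statements allow the box to vary. They do not describe the matrices that work on one prescribed box, such as the nonnegative orthant. We also leave open the nonlinear counterpart of Theorem 6: Theorem 7 controls the distance to the exact trajectory, but does not assert that this trajectory converges.
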